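# Delay-Optimal Node Selection on a Shared Channel Is NP-Hard with One Computation Rate and Strongly NP-Hard with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed edge computing (DEC) shortens a computation by splitting it among nearby nodes, each of which needs a forward and a backward communication. Gong proposed a linear search for the best set of nodes when computation rates are uniform. We study how far such tractability extends when the forward and backward delays are arbitrary. We first show that, on a shared channel, selection among $N$ nodes is NP-hard even for uniform rates. We then show that it is strongly NP-hard for the rates $\{1,2,3\}$. Under the Exponential Time Hypothesis, this case has no $(1+N^{-5})$-approximation in time $2^{o(N/\log N)}$. Three rates are necessary for that bound: one rate admits a fully polynomial approximation scheme, and two rates admit a $(1+\varepsilon)$-approximation in time $2^{O(\sqrt N\log N)}/\varepsilon$, up to polynomial factors. Last, if the two directions use separate channels, two rates can be solved exactly by minimum cuts, while three remain strongly NP-hard.

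## I. Introduction

An end device can finish a large computation sooner by sharing it with edge devices nearby. Each helper must receive its input and return its output, and these communications delay the other helpers. The device therefore has to decide which helpers to use.

Gong [1] formulated this problem for a divisible workload and communication delays that do not depend on the workload. For uniform computation rates, [1, Lemma 4] prefers nodes with smaller delays, which leads to a linear search. This reasoning applies when the forward and backward delays rank the nodes in the same way. Under that condition it also extends to $K$ distinct rates, since one can try all $O(N^K)$ choices of how many nodes of each rate to use.

In the model of [1], however, a node may have a good forward link and a poor backward link. In this paper, we ask whether a small number of computation rates still makes selection easy. This case arises when a network contains a few hardware types whose links vary freely. It is also difficult to encode a hard problem in it. The rates carry almost no information, and the two delays of a node fix both its value and its position in the schedule.

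Our contributions are the following.

- We prove that selection on a shared channel is NP-hard for uniform rates. Unless P = NP, no polynomial algorithm can replace the linear search once the two rankings differ.
- We prove strong NP-hardness for the rates $\{1,2,3\}$. Under the Exponential Time Hypothesis (ETH), exhaustive search is optimal for this case up to a logarithmic factor in the exponent.
- We show that this running-time bound fails for fewer rates. We give a fully polynomial-time approximation scheme (FPTAS) for one rate and a subexponential scheme for two. With separate channels, we solve two rates exactly in polynomial time.

| Rates | Shared channel, as in [1] | Separate channels |
|---|---|---|
| One | NP-hard; FPTAS | Polynomial |
| At most two | NP-hard; $2^{O(\sqrt N\log N)}/\varepsilon$ scheme | Polynomial |
| $\{1,2,3\}$ | Strongly NP-hard; no $2^{o(N/\log N)}$ time under ETH | Same as shared |

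Section II discusses earlier work, and Section III gives the model. Section IV presents the results, and Section V lists open questions. All proofs are in the appendix.

## II. Related Work

**Distributed edge computing.** Gong [1] studied workload allocation, communication order and node selection. For a fixed set of nodes, the best order follows from Smith's ratio rule [3], and we claim no novelty for it. As we recall its abstract, the journal version [2] also gives a ratio rule and approaches selection through submodular minimization. We have not consulted its text. Our results exclude efficient exact methods for the model in Section III unless P = NP.

**Divisible load scheduling.** Scheduling a divisible load with affine communication costs is NP-hard [4]. The closest results concern forward start-up times only, which is our model with zero backward delays. That problem is NP-hard [5] and has an FPTAS [6]. However, the enumeration above solves it in polynomial time for any fixed number of rates. Return messages were studied in [7], with lengths proportional to the workloads.

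**Techniques.** Completing a square in a weighted completion time is familiar from scheduling with rejection [8]. Our balancing condition is a weighted relative of Knuth's two-way rounding [9]. Sending signals through monotone sequences resembles reductions for permutation patterns [10]. We also use Beneš networks [11], planar separators [12] and minimum-cut encodings [13], [14]. The main new tool is a sweep that realizes arbitrary wiring with three rates and logarithmic overhead.

## III. System Model and Problem Formulation

**Computation.** A workload $w>0$ can be divided arbitrarily among a nonempty subset $S$ of the nodes $\mathcal N=\{1,\dots,N\}$. Node $i$ computes at rate $r_i>0$.

**Communication.** A selected node $i$ receives a forward communication of length $s_i\ge0$, computes, and then sends a backward communication of length $d_i\ge0$. All data are known rational numbers.

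**Edge network.** On a *shared channel*, only one communication takes place at a time, as in [1]. On *separate channels*, one forward and one backward communication may overlap.

**Definition 1 (Node selection).** Choose $S$, the workloads and the communication schedule to minimize the time at which the last communication ends.

ETH states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. Running times below omit factors polynomial in the input length.

## IV. Complexity of Node Selection with Few Computation Rates

### A. Delay of a Set of Nodes

Let $a_i=s_i/r_i$, $b_i=d_i/r_i$ and $r(S)=\sum_{i\in S}r_i$. For $t\ge0$, define
$$A_S(t)=\sum_{i\in S:\,a_i>t}r_i,\qquad B_S(t)=\sum_{i\in S:\,b_i>t}r_i .$$
Integrals without limits are over $t\ge0$. Put
$$c(S)=\sum_{i\in S}(s_i+d_i)=\int(A_S+B_S),$$
$$Q(S)=\frac12\sum_{i\in S}r_i^2(a_i+b_i)+\frac12\int(A_S^2+B_S^2),$$
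$$\hat D(S)=\frac{w+Q(S)}{r(S)},\qquad D(S)=\max\{c(S),\hat D(S)\}.$$

**Lemma 1.** The optimal delay is $\min_S D(S)$ on a shared channel and $\min_S\hat D(S)$ on separate channels. Increasing one communication delay by $x$ increases each of $D(S)$ and $\hat D(S)$ by an amount in $[0,x]$.

Here $c(S)$ is the channel time used, and $Q(S)$ is the computing capacity lost to communication and waiting.

### B. From Selection to Balancing

Suppose the rates are integers. Split the nodes into *free* nodes $\mathcal F$ and a nonempty set $\mathcal P$ of *padding* nodes, and let
$$\bar A=A_{\mathcal P}+\tfrac12A_{\mathcal F},\qquad \bar B=B_{\mathcal P}+\tfrac12B_{\mathcal F}.$$
Call $S$ *balanced* if $\mathcal P\subseteq S$ and, for all $t\ge 0$,
$$|A_S(t)-\bar A(t)|\le\tfrac12,\qquad |B_S(t)-\bar B(t)|\le\tfrac12. \tag{1}$$
For $T,\lambda\ge0$, define
$$\Lambda(S)=Tr(S)-Q(S)+\lambda(T-c(S)),$$
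$$\pi_i=T-\int_0^{a_i}\bar A-\int_0^{b_i}\bar B-\Big(\lambda+\frac{r_i}2\Big)(a_i+b_i).$$
The instance is *$(T,\lambda)$-tight* if $\pi_i=0$ on $\mathcal F$ and $\pi_i\ge1$ on $\mathcal P$.

**Lemma 2.** For a tight instance, one can compute in polynomial time a number $W\ge1$ such that $\Lambda(S)\le W$ for all $S$, with equality exactly for balanced sets. If $S$ omits a padding node, then $\Lambda(S)\le W-1$. If an inequality in (1) fails on an interval of length $x$, then $\Lambda(S)\le W-x/2$.

Tightness is a circular requirement, because the delays of each node must fit the delays of all others. We meet it by a *sweep* over an auxiliary height $y\ge0$.

Fix a multiple $M\ge2000$ of four. The sweep maintains step functions $p,q$ and continuous functions $\alpha,\beta$, with
$$p(0)=\tfrac34M,\quad q(0)=\tfrac32M,\quad \alpha(0)=\beta(0)=1,\quad \alpha'=\frac1p,\quad \beta'=-\frac1q .$$
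The functions $p$ and $q$ change in two ways.

- A free node of rate $r$ has a *forward height* $y$ and a *backward height* $z$, which give it $(a,b)=(\alpha(y),\beta(z))$. At height $y$, $p$ falls by $r/2$. At height $z$, $q$ rises by $r/2$.
- At any height $y$, we may lower $p$ by one and create a padding node with $(a,b)=(\alpha(y),0)$. We may also raise $q$ by one and create a padding node with $(a,b)=(0,\beta(y))$. Padding nodes have rate 1.

A sweep is *valid* if $p\ge M/2$ and $q\le2M$ throughout, all heights used lie in $(0,M/200]$, $r(\mathcal F)$ is even, and every free node satisfies
$$z-y=\Big(\frac r2-1\Big)\big(\alpha(y)+\beta(z)\big). \tag{2}$$

**Lemma 3.** From a valid sweep with rational heights, one can efficiently compute $T\le3M$ and an integer $\lambda^*\in[1,M]$ with the following property. For either $\lambda\in\{0,\lambda^*\}$, adding padding nodes of rate 1 gives a $(T,\lambda)$-tight instance with $|\mathcal P|\ge M$, $r(\mathcal N)\le3M$ and all delays at most 4. For $\lambda=\lambda^*$, the instance also satisfies $\int(\bar A+\bar B)=T$.

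### C. Uniform Computation Rates

**Proposition 1.** Node selection on a shared channel is NP-hard, even if all rates equal 1 and all delays are positive.

The hardness comes from the limit on channel time. We build pairs of nodes in which one node uses more channel time but loses less computing capacity. The target delay can be met only if the choices within these pairs fill the channel exactly.

### D. Three Computation Rates

**Proposition 2.** On either a shared channel or separate channels, approximating the optimal delay within a factor $1+N^{-5}$ is NP-hard. This holds even if all rates lie in $\{1,2,3\}$ and the delays and workload are positive integers bounded by a polynomial in $N$. Under ETH, no such approximation runs in time $2^{o(N/\log N)}$.

In particular, the FPTAS of [6] cannot be extended to backward delays unless P = NP, even for these three rates.

Equation (2) explains the role of the third rate. For rate 2, the two heights coincide. For rates 1 and 3, they are about one unit apart, so a chain of nodes can carry a Boolean value upward. A step of rate 3 is slightly shorter than a step of rate 1, and padding lets us tune the difference. Chains can therefore overtake each other by prescribed amounts.

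### E. At Most Two Computation Rates

**Proposition 3.** On a shared channel and for $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be found in time $N^{O(1)}/\varepsilon$ for one rate, and in time $2^{O(\sqrt N\log N)}/\varepsilon$ for any two rates.

Taking $\varepsilon=N^{-5}$ shows that the running-time bound of Proposition 2 needs three rates. With separate channels, the same threshold separates polynomial time from NP-hardness.

**Proposition 4.** On separate channels, node selection with at most two distinct rates can be solved exactly by $O(N^2)$ minimum-cut computations on graphs of polynomial size.

## V. Conclusion and Future Work

We have shown that a small number of computation rates does not make exact node selection easy when forward and backward delays are unrelated. On a shared channel one rate suffices for NP-hardness, and three rates force nearly exponential time under ETH.

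We have not determined whether two rates on a shared channel admit an FPTAS. The logarithmic gap between Proposition 2 and exhaustive search also remains. Our hard instances use small differences between delays, so they do not rule out efficient approximation to a fixed accuracy.

## Appendix

### Proof of Lemma 1

Consider a schedule of length $T$ on a set $S$. Let the forward communication of node $i$ end at $F_i$, and let its backward communication start at $T-G_i$. Then
$$w\le\sum_{i\in S}r_i(T-F_i-G_i).$$
By Smith's rule [3], $\sum r_iF_i$ is minimized by sending in ascending order of $a_i$ without interruption. The minimum is
$$\sum_i r_i^2a_i+\sum_{i<j}r_ir_j\min(a_i,a_j)=\frac12\sum_ir_i^2a_i+\frac12\int A_S^2 .$$
The same holds for $\sum r_iG_i$ in reversed time. Hence $T\ge\hat D(S)$. A shared channel also requires $T\ge c(S)$.

Conversely, use these two orders, with the forward communications starting at time 0 and the backward communications ending at $T$. If $T=D(S)$, they do not overlap, and the available capacity is $Tr(S)-Q(S)\ge w$.

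For separate channels, let $S$ minimize $\hat D$ and take $T=\hat D(S)$. If some window $T-F_i-G_i$ were negative, deleting $i$ would give a set $S'$ with $Tr(S')-Q(S')>w$. This contradicts minimality, so the schedule is feasible.

Finally, $Q(S)$ is the minimum over orders of linear functions of the delays, with coefficients in $[0,r(S)]$. This gives the last claim. ∎

### Proof of Lemma 2

We have $\int A_S\bar A=\sum_{i\in S}r_i\int_0^{a_i}\bar A$, and likewise for $B$. Completing the squares gives
$$\Lambda(S)=\lambda T+\frac12\int(\bar A^2+\bar B^2)+\sum_{i\in S}r_i\pi_i-\frac12\int\big[(A_S-\bar A)^2+(B_S-\bar B)^2\big].$$
The values of $A_S,B_S$ are integers, and those of $\bar A,\bar B$ are multiples of $1/2$. Let $\|x\|$ denote the distance from $x$ to the nearest integer, and set
$$W=\lambda T+\sum_{i\in\mathcal P}r_i\pi_i+\frac12\int\big(\bar A^2-\|\bar A\|^2+\bar B^2-\|\bar B\|^2\big)\ge1. \tag{3}$$
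Each omitted padding node costs at least 1. Each square attains its lower bound $\|\bar A\|^2$ or $\|\bar B\|^2$ where its inequality in (1) holds, and exceeds it by at least 1 elsewhere. All these functions are right-continuous step functions, so any failure occupies an interval. ∎

### Proof of Lemma 3

Continue the sweep to height $M/100$ without changing $p$ or $q$. Throughout, $1\le\alpha\le1.02$ and $0.99\le\beta\le1$. On $(M/200,M/100]$, the function $y/(1+\alpha(y))$ exceeds 2 and increases by more than 1. Hence this interval contains a height $Y$ with
$$Y=(\lambda^*+1)(1+\alpha(Y))$$
for an integer $1\le\lambda^*<M/200$. The number $Y$ is rational because $\alpha$ is affine there.

Add $p(Y)-1-\lambda$ padding nodes with $(a,b)=(\alpha(Y),0)$, and $q(0)-1-\lambda\ge M$ padding nodes with $(a,b)=(0,1)$. Both counts are positive, and they are integers because $r(\mathcal F)$ is even.

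Apart from jump points, $\bar A+\lambda+1$ now equals $p(y)$ at $\alpha(y)$, and equals $p(0)$ on $[0,1)$. Similarly, $\bar B+\lambda+1$ equals $q(z)$ at $\beta(z)$, and equals $q(Y)$ on $[0,\beta(Y))$. For $y,z\in[0,Y]$, it follows that
$$\int_0^{\alpha(y)}(\bar A+\lambda+1)=p(0)+y,\qquad \int_0^{\beta(z)}(\bar B+\lambda+1)=q(Y)\beta(Y)+Y-z. \tag{4}$$

Set $T=p(0)+q(Y)\beta(Y)+Y\le3M$. A free node has
$$\pi_i=z-y+(1-r_i/2)(a_i+b_i),$$
which is zero by (2). A padding node has $\pi_i\ge\min\{p(0),q(Y)\beta(Y)\}\ge1$. Also, $r(\mathcal N)=\bar A(0)+\bar B(0)\le3M$. The free rates we use are at most 3, so all delays are at most 4.

Adding the identities in (4) at $y=Y$ and $z=0$ gives
$$\int(\bar A+\bar B)=T+Y-(\lambda+1)(1+\alpha(Y)).$$
This equals $T$ when $\lambda=\lambda^*$. ∎

### Proof of Proposition 1

**Switches.** For $0<v\le1/(10M)$, a *switch of value $v$* consists of two free nodes of rate 1 appended to a sweep. Let $p,q$ be the current values, and put
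$$\Delta b=\frac{v(p-1)}{q-p+1}\le v.$$
The first backward height is one unit above all previous heights. The second is $(q+\frac12)\Delta b\le1/5$ higher, so the second node has $b$ smaller by $\Delta b$. The forward heights are determined by (2).

If the second node has $a$ larger by $\Delta a$, the forward heights differ by $(p-\frac12)\Delta a$. Subtracting the two instances of (2) gives $(p-1)\Delta a=q\,\Delta b$, and hence $\Delta a-\Delta b=v$. Thus the values of $s+d$ for the two nodes differ by $v$. A switch uses less than three units of height and changes each of $p,q$ by one.

**Reduction.** Take an instance $u_1,\dots,u_n$ of the NP-hard Partition problem [15]. Set $M=2000n$, and create switches of values $v_j=u_j/(10M\sum_k u_k)$. The sweep is valid. Apply Lemma 3 with $\lambda=\lambda^*$, and set $w=W$.

The two nodes of a switch are adjacent among the free nodes in both orders. Between switches, $\bar A$ and $\bar B$ are integers. The balanced sets are therefore exactly those consisting of $\mathcal P$ and one node from each switch. For such a set,
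$$c(S)-T=\frac12\sum_j\pm v_j .$$

The condition $D(S)\le T$ means that $Tr(S)-Q(S)\ge W$ and $c(S)\le T$. Since $\lambda>0$, Lemma 2 shows that this holds exactly when $S$ is balanced and $c(S)=T$. Such a set exists exactly when the Partition instance is solvable.

To make the delays positive, compute a common denominator $H$ of all numbers $D(S)-T$. It has polynomial length, since $r(S)\le N$. Add $1/(4NH)$ to every delay. By Lemma 1, the threshold $T+1/(2H)$ still separates the two cases. ∎

### Proof of Proposition 2

We reduce from Not-All-Equal 3-SAT with $n$ clauses. This problem is NP-hard [15] and has no $2^{o(n)}$ algorithm under ETH. Indeed, the latter bound holds for 3-SAT with $n$ clauses [16]. A clause $l_1\vee l_2\vee l_3$ can be replaced by $\mathrm{NAE}(l_1,l_2,g)$ and $\mathrm{NAE}(\neg g,l_3,f)$, where $g$ is new for each clause and $f$ is common to all. We may assume that $n$ is large.

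**Step 1: Wires and their routes.** Give a variable with $k$ occurrences a cycle of $2k$ *wires*, labelled alternately by the variable and its negation. Assign the cycle edges alternately to a *start matching* and an *end matching*. Give each occurrence its own wire with the appropriate label. Add pairs matched in both matchings until the number of wires is a power of two, $m=\Theta(n)$.

The formula is satisfiable exactly when the wires can be given values $\pm1$ such that matched wires are opposite and the three wires of each clause are not all equal.

Choose three arrangements of the wires in *slots* $0,\dots,m-1$. Start pairs are consecutive in the first, clause triples in the second, and end pairs in the third.

By Beneš's theorem [11], every permutation of the slots can be factored efficiently into $2\log_2m-1$ permutations, called *stages*. Each stage has an associated bit $j$, and either fixes a slot or flips its $j$th bit. Each bit is associated with at most two stages.

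Replace a stage for bit $j$ by three *steps*, with *shifts* $-2^j,0,2^j$. A wire has rate 3 in the step whose shift equals its displacement, and rate 1 in the other two. In a *plain* step, the shift is zero and all wires have rate 1. The full sequence consists of:

1. four plain steps;
2. the stages leading to the second arrangement;
3. one plain *clause step*;
4. the stages leading to the third arrangement;
5. four plain steps.

There are $L=\Theta(\log m)$ steps, and their shifts $\tau_0,\dots,\tau_{L-1}$ satisfy $\sum_\ell|\tau_\ell|\le8m$.

**Step 2: Free nodes.** Each wire will have heights $y_0<\dots<y_L$. The heights with index $\ell$ form *level $\ell$*. A *cell* is a group of identical free nodes, and its *weight* is their total rate. A wire has the following cells.

- If step $\ell$ has rate 1, it has a rate-1 cell with backward height $y_\ell$ and forward height $y_{\ell+1}$.
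- If step $\ell$ has rate 3, it has a rate-3 cell with forward height $y_\ell$ and backward height $y_{\ell+1}$.
- If steps $\ell-1$ and $\ell$ have equal rates, a rate-2 cell lies between them, with both heights equal to $y_\ell$.

The first five cells of a wire have weights $1,2,3,4,5$, and the last five have weights $5,4,3,2,1$. In the clause step, the cells of the two outer wires of each clause have weight 5. All other cells have weight 6. Every weight is divisible by the rate of its cell, and the total weight is even.

**Step 3: Heights.** Put $M=C_2mL$ and $\delta=C_1L/M^2$, for integer constants $C_1,C_2$ chosen below. We construct a sweep with two properties.

(a) Each level lies in an interval of length $2/M$, and its heights are at least $\delta/2$ apart. Consecutive levels are between $1/2$ and 2 apart.

(b) At both ends of each plain step, the heights are ordered as the slots are.

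Start the wire in slot $k$ at height $1+k\delta$. Condition (2) holds automatically for rate 2. For the other rates, it reads
$$y_{\ell+1}-y_\ell=\begin{cases}\big(\alpha(y_{\ell+1})+\beta(y_\ell)\big)/2&\text{for rate 1},\\[2pt]\big(\alpha(y_\ell)+\beta(y_{\ell+1})\big)/2&\text{for rate 3}.\end{cases} \tag{5}$$
The left side minus the right side is strictly increasing in $y_{\ell+1}$ and depends only on the sweep below that height. The sweep therefore finds the heights in increasing order, each by solving a linear equation. Each solution multiplies the common denominator by at most a polynomial in $M$, so the running time is polynomial.

For now, assume that $p$, $q$ and the heights stay within the bounds required for validity. Then $\alpha$ and $\beta$ are $(2/M)$-Lipschitz. The implicit constants in the rest of this step do not depend on $C_1$ or $C_2$.

Let $h_\ell$ be the top height of level $\ell$. Write $\alpha_\ell=\alpha(h_\ell)$, $\beta_\ell=\beta(h_\ell)$ and $\mu_\ell=(\alpha_\ell+\beta_\ell)/2\in[0.99,1.01]$. For $\ell<L$, after processing the level we use padding at $h_\ell$ to adjust
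$$\theta=\frac{\mu_\ell}2\Big(\frac1p+\frac1q\Big)$$
toward $1/M-\tau_\ell\delta$. We lower $p$ if $\theta$ is too small, and raise $q$ if it is too large, stopping when the target is reached or crossed. Each unit changes $\theta$ by $\Theta(M^{-2})$. The resulting value is
$$\theta_\ell=1/M-\tau_\ell\delta+O(M^{-2}). \tag{6}$$

We claim that, for an absolute constant $C_0$ and numbers $Z_\ell$ common to all wires,
$$y_\ell=Z_\ell+k\delta-\chi/M+e,\qquad |e|\le C_0\ell/M^2. \tag{7}$$
Here $k$ is the current slot of the wire, updated when it takes a rate-3 step. The indicator $\chi$ is 1 exactly when level $\ell$ is strictly inside a stage and the wire has already taken its rate-3 step in that stage.

Take $C_1\ge4C_0$ and $C_2\ge2C_1$, so that $|e|\le\delta/4$ and $m\delta\le1/(2M)$. Wires with equal $\chi$ have distinct slots. Hence (7) gives the required width, separation and order at level $\ell$.

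Equation (7) holds at level 0. Suppose it holds at level $\ell$. By (5), every wire advances by $\mu_\ell+O(1/M)$. Thus level $\ell+1$ has width $O(1/M)$, and $h_{\ell+1}-h_\ell=\mu_\ell+O(1/M)$. Using (5) again, the advances for rates 1 and 3 are, respectively,
$$\frac{\alpha_{\ell+1}+\beta_\ell}2+O(M^{-2})\qquad\text{and}\qquad\frac{\alpha_\ell+\beta_{\ell+1}}2+O(M^{-2}).$$
The functions $p,q$ are constant on $(h_\ell,h_{\ell+1})$, except on a final part of length $O(1/M)$. The first main term therefore exceeds the second by $\theta_\ell+O(M^{-2})$.

Add the first main term to $Z_\ell$ to obtain $Z_{\ell+1}$. By (6), a rate-3 wire moves by a further $\tau_\ell\delta-1/M+O(M^{-2})$. At the end of a stage, every wire has lost $1/M$ exactly once, and we absorb this loss into $Z_{\ell+1}$. This proves (7) and fixes $C_0$.

It remains to verify the assumed bounds. Passing a level changes each of $p,q$ by at most $9m$, and $\mu_\ell$ changes by $O(1/M)$ between levels. Initially $\frac12(1/p+1/q)=1/M$. With $\tau_{-1}=0$, adjustment $\ell$ therefore uses
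$$O\big(m+C_1L(|\tau_\ell|+|\tau_{\ell-1}|)\big)$$
padding nodes. Up to any first violation of the bounds, the total change in $p$ and $q$ is thus $O(C_1mL)$, and the heights are at most $2L+2$. For large $C_2$, these quantities are below $M/8$ and $M/400$. No violation occurs, and (a) and (b) hold.

Finally, set
$$\eta=\frac{\delta}{8M},\qquad\gamma=\frac{\eta}{5M}.$$
Append switches, as in the proof of Proposition 1, of values $v_j=2^{-j}/(10M)$ for $j=0,\dots,J$. Choose $J=O(\log M)$ so that $v_J\le\gamma/2$. The sweep remains valid. Apply Lemma 3, with $\lambda=\lambda^*$ for a shared channel and $\lambda=0$ for separate channels, and set $w=W$.

**Step 4: Balanced sets encode satisfying assignments.** Let $S\supseteq\mathcal P$. The *charge* of a cell is its selected rate minus its unselected rate. A *forward line* consists of the cells with a given forward height, and a *backward line* is defined likewise. The weight and charge of a line are the sums over its cells. We regard each switch node as a cell.

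The values of $2(A_S-\bar A)$ are the successive partial sums of the forward line charges, in descending order of $a$. The same holds for $2(B_S-\bar B)$ and the backward lines. A charge has the parity of its weight. Thus (1) says that a partial sum is 0 when its weight is even, and $\pm1$ when its weight is odd.

By (a), a line outside the switches contains two consecutive cells of one wire, or a single end cell. The odd lines of a wire are its first six, its last six, and the two lines of its clause-step cell if that cell has weight 5. By (b), each of the two orders splits into consecutive groups of even total weight. The set $S$ is balanced exactly when these groups have the following charges, with $\sigma,\sigma'\in\{\pm1\}$ chosen separately for each group:

- $0$ for a single even line;
- $(\sigma,-\sigma)$ for the two odd lines of a start pair, an end pair or a switch;
- $(\sigma,-\sigma-\sigma',\sigma')$ for the three lines of a clause, at either end of the clause step.

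For a switch, this says only that exactly one of its nodes is selected.

Number the cells of each wire from 1. The *flow* of cell $j$ is $(-1)^{j+1}$ times its charge. Lines along a wire alternate between backward and forward, starting with backward, so all rate-1 cells have odd numbers. The charge of a line is the flow of its odd-numbered cell minus that of its even-numbered cell. A missing cell has flow zero.

Suppose $S$ is balanced. On each wire, the flow is constant from the sixth cell to the cell just before the clause step. This stretch contains a rate-2 cell, whose flow lies in $\{\pm2,\pm6\}$, and a rate-3 cell, whose flow lies in $\{0,\pm6\}$. Its flow is therefore $6x$ for some $x\in\{\pm1\}$.

The same argument applies after the clause step. The two lines of that step change the flow by at most 4 in total, so $x$ is unchanged. For a start pair, the first six groups each have total charge zero, so the flows of the sixth cells sum to zero. The two wires thus have opposite values. The same holds for an end pair.

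For a clause with wire values $x_1,x_2,x_3$, the flows in the clause step are
$$6x_1+\sigma,\qquad 6x_2-\sigma-\sigma',\qquad 6x_3+\sigma'.$$
Their absolute values are at most $5,6,5$. This forces $\sigma=-x_1$, $\sigma'=-x_3$ and $|6x_2+x_1+x_3|\le6$. Hence the three values are not all equal, and the formula is satisfiable.

Conversely, take satisfying wire values. Give each cell a flow equal to its weight times the value of its wire, by selecting all or none of its nodes. The exception is the middle cell of each clause in the clause step. It receives flow $6x_2+x_1+x_3\in\{\pm4,\pm6\}$, which its six rate-1 nodes can realize. Select either node of each switch. All groups then have the required charges, so the set is balanced.

**Step 5: The gap in delay.** Suppose the formula is unsatisfiable, so that no set is balanced. Consider $S\supseteq\mathcal P$. Except within a switch, consecutive lines of one kind are at least $\delta/2$ apart in height. They are thus at least $\delta/(4M)=2\eta$ apart in $a$ or $b$. The interval from $t=0$ to the first line is longer still.

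A failure of (1) within a switch forces a failure on an adjacent interval. Indeed, if (1) holds there, the deviation there is zero, and the deviation within the switch is $\pm1/2$. Lemma 2 therefore gives $\Lambda(S)\le W-\eta$. This bound also holds for sets that omit padding.

On a shared channel, $D(S)\le T+\gamma$ would imply
$$\Lambda(S)\ge W-\gamma\,(r(S)+\lambda)\ge W-4M\gamma>W-\eta .$$
On separate channels, $\hat D(S)\le T+\gamma$ gives the same contradiction with $\lambda=0$. In both cases the optimal delay exceeds $T+\gamma$.

Now suppose the formula is satisfiable, and let $S$ be balanced. On separate channels, $\Lambda(S)=W$ gives $\hat D(S)=T$. On a shared channel,
$$c(S)-T=\int(A_S-\bar A)+\int(B_S-\bar B).$$
Outside the switches, the integrands vanish except within levels, where their absolute values are at most $1/2$. A level has length at most $4/M^2$ in each of $a$ and $b$. The wires therefore contribute at most $4(L+1)/M^2\le v_0$ in absolute value.

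The switches contribute $\frac12\sum_j\pm v_j$, with signs that we may choose freely. These sums come within $v_J/2$ of every number in $[-v_0,v_0]$. We can thus arrange $|c(S)-T|\le\gamma/4$. Since $\Lambda(S)=W$ and $\lambda\le M\le r(S)$,
$$\hat D(S)=T+\frac{\lambda(T-c(S))}{r(S)}\le T+\frac\gamma4 .$$
Hence $D(S)\le T+\gamma/4$.

Round $w$ and every delay up to a positive multiple of $\gamma/(12N)$. By Lemma 1 and the formula for $\hat D$, the optimum increases by at most $\gamma/4$. It is now at most $T+\gamma/2$ for satisfiable formulas and greater than $T+\gamma$ otherwise. We have $M\le N\le3M$, $T\le3M$ and $\gamma=C_1L/(40M^4)$. For large $n$, the ratio of the two thresholds exceeds $1+N^{-5}$.

By (3), $W=O(M^2)$. Multiplying $w$ and the delays by $12N/\gamma$ therefore gives polynomially bounded positive integers. Since $N=\Theta(n\log n)$, both claims follow. ∎

### Proof of Proposition 3

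We first give an exact algorithm for integer delays with sum $U$.

**Marked nodes.** List the nodes twice, in descending order of $a_i$ and of $b_i$, breaking ties by index. By the proof of Lemma 1, $Q(S)$ is a sum of contributions from the two lists. In the first, a selected node $i$ contributes $s_i$ times the selected rate up to and including its position. The second uses $d_i$ in the same way.

Write $j\preceq i$ if the two nodes have equal rates and $j$ comes no earlier than $i$ in both lists. Replacing a selected $i$ by an unselected $j\preceq i$ does not increase the delay. Such replacements terminate, because they increase the sum of the selected positions. Hence some optimal set has the form
$$S(\mathcal E)=\{j:\ j\preceq i\text{ for some }i\in\mathcal E\},$$
where the *marked* nodes $\mathcal E$ are pairwise incomparable.

For any $\mathcal E$, a scan of either list can decide membership in $S(\mathcal E)$. The scan keeps a *label* with two entries for each rate. One is the number of selected nodes so far. The other is the earliest position, in the other list, of a marked node of that rate seen so far. A node is selected exactly when this position, updated with its own mark, is no later than its own position in the other list.

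There are $N^{O(1)}$ labels. The label before a node and its mark determine the next label and the contribution to $Q$.

**Ordering.** Regard the lists as two paths, and identify the two copies of each marked node. Marked nodes of equal rate occur in opposite orders in the two lists.

For one rate, traverse the paths in opposite directions, meeting at each marked node. This orders the vertices so that at most $\omega=2$ edges leave any prefix.

For two rates, the graph is planar. Draw the paths in opposite directions along a cylinder. Join the marked copies of one rate across the front and those of the other rate across the back, and contract these joins. The maximum degree is four.

By [12], deleting $O(\sqrt n)$ vertices splits an $n$-vertex planar graph into two mutually nonadjacent parts of size at most $2n/3$. Order the parts recursively, one after the other, and put the separator last. Every edge leaving a prefix then touches a separator on a single branch of the recursion. At most $\omega=O(\sqrt N)$ edges leave any prefix.

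**Dynamic program.** A state specifies a set of processed copies with at most $\omega$ boundary edges in the two paths, together with the labels on those edges. It also records the accumulated $c$ and the number of selected nodes of each rate in the first list. There are $N^{O(\omega)}(U+1)$ states, and each stores the least accumulated $Q$.

A transition processes either one copy as unmarked or both copies of a node as marked. It guesses the labels on the new boundary edges, checks the scan rule, and adds the contributions. The first copy in each list is checked against the fixed initial label.

Each edge receives one label, which is used at both ends. Every complete run therefore evaluates some $S(\mathcal E)$ correctly. By the ordering above, some run evaluates an optimal set. Minimizing $D$ over the final states gives the optimum.

For general delays, guess the largest communication delay $\Delta$ in an optimal set, and discard nodes with a larger one. If $\Delta=0$, no rounding is needed. Otherwise, round the delays up to multiples of $\varepsilon\Delta/(2N)$. By Lemma 1, the optimum increases by at most $\varepsilon\Delta$, and $\Delta$ is at most the optimum. After rescaling, $U=O(N^2/\varepsilon)$. ∎

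### Proof of Proposition 4

Let the rates be $\rho_1,\rho_2$, and enumerate the numbers $k_1,k_2$ of selected nodes of each rate. This fixes $r(S)$, so it remains to minimize $Q(S)$.

Let $x_j(t)$ count the selected nodes of rate $\rho_j$ with $a_i>t$, and let $y_j(t')$ count those with $b_i>t'$. Only the thresholds $t\in\{0,a_1,\dots,a_N\}$ and $t'\in\{0,b_1,\dots,b_N\}$ matter. We have
$$Q(S)=\int\psi(x_1,x_2)+\int\psi(y_1,y_2),\qquad \psi(x_1,x_2)=\frac{(\rho_1x_1+\rho_2x_2)^2+\rho_1^2x_1+\rho_2^2x_2}{2}.$$
The counts lie in $\{0,\dots,k_j\}$ and vanish at the last thresholds. They also satisfy
$$x_j(t)+y_j(t')+n_j(t,t')\ge k_j\quad\text{for all }t,t', \tag{8}$$
where $n_j(t,t')$ is the number of available nodes of rate $\rho_j$ with $a_i\le t$ and $b_i\le t'$.

Conversely, take any integers satisfying these conditions. For each rate, build a network with a vertex for each forward threshold and each backward threshold. Its source is forward threshold 0, and its sink is backward threshold 0. It has three kinds of arcs:

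- from each forward threshold $t$ to the next, with capacity $x_j(t)$;
- from $a_i$ to $b_i$ for each node of rate $\rho_j$, with capacity 1;
- into each backward threshold $t'$ from the next, with capacity $y_j(t')$.

Given a cut, let $t$ end the initial run of forward thresholds on the source side. Let $t'$ end the initial run of backward thresholds on the sink side. The cut has capacity at least the left side of (8). An integral flow of value $k_j$ therefore exists. It selects $k_j$ nodes whose counts are at most $x_j$ and $y_j$.

Since $\psi$ is increasing in each argument, minimizing over the integer counts subject to these conditions is equivalent to minimizing $Q(S)$.

Now substitute $\tilde x_2=k_2-x_2$ and $\tilde y_1=k_1-y_1$. The constraints (8) become
$$x_1(t)\ge\tilde y_1(t')-n_1(t,t'),\qquad y_2(t')\ge\tilde x_2(t)-n_2(t,t').$$
The objective becomes a sum of functions of single variables and negative multiples of the products $x_1(t)\tilde x_2(t)$ and $\tilde y_1(t')y_2(t')$.

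Encode each integer variable $v$ by the bits $[v\ge1],[v\ge2],\dots$, as in [13]. All constraints become implications between bits or fix the values of bits. Functions of one variable become linear, and every product of two bits has a nonpositive coefficient.

Such a problem is a minimum-cut problem [14], with the bits equal to 1 on the source side. An implication is an arc of infinite capacity. A term $-\kappa uv=\kappa u(1-v)-\kappa u$ is an arc of capacity $\kappa$ plus a linear term, and linear terms are arcs at the terminals. The graph has $O(N^2)$ vertices. The flows above recover the set for the best pair $(k_1,k_2)$, and Lemma 1 gives the schedule. ∎
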